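# A Sharp Lower Bound for Two-Step Classification of Spatio-Temporal Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Two-step linear discriminant analysis (LDA) reduces the $p$ channels at each of $q$ time points to one LDA score and then classifies the scores. We ask whether another first step can do better, for two normal classes with a common separable covariance matrix. The first step may keep any $k<p$ linear scores per time point, chosen without knowledge of the class means at other time points. Let $\kappa$ be the condition number of the optimally scaled temporal covariance matrix. For some mean difference, every such procedure loses in expectation at least the fraction $(1-k/p)^2(\kappa-1)^2/(\kappa+1)^2$ of the squared Mahalanobis distance. Under a rank condition, which holds for instance when $q\le p^2/4$, we find the best possible lower bound on the worst-case error rate in terms of $k$, $p$, $\kappa$ and the Bayes error. As a consequence, two-step LDA with known parameters is minimax among one-score procedures, for all matrices with this rank condition and a given $\kappa$, if and only if $\kappa\le 1+2\sqrt{p-1}$. Above this threshold it is beaten on long equicorrelated series by a randomized rule which keeps pure noise at some time points.

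## 1 Introduction

Consider two equally likely normal classes with means $\mu_1,\mu_2$ and common covariance matrix $\Sigma$. The smallest possible error rate, attained by linear discriminant analysis (LDA), is

$$e_1=\Phi(-\Delta/2)\quad\text{with}\quad \Delta^2=\alpha^T\Sigma^{-1}\alpha\quad\text{and}\quad\alpha=\mu_1-\mu_2 ,$$

where $\Phi$ is the standard normal distribution function. Since a large $\Sigma$ is hard to estimate, one often prefers rules which use only part of it. Bickel and Levina (2004) bounded the price of ignoring all correlations by means of the Kantorovich inequality.

For recordings of $p$ channels at $q$ time points, Huy et al. (2014) proposed two-step LDA. It computes an LDA score at each time point and combines the $q$ scores by a second LDA. For known parameters and separable covariance $\Sigma=U\otimes V$, they showed that its error rate satisfies

$$e_2\le\Phi\Big(\frac{2\sqrt{\kappa_0}}{1+\kappa_0}\,\Phi^{-1}(e_1)\Big),\tag{1}$$

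where $\kappa_0$ is the condition number of the temporal correlation matrix. The second step is optimal for the scores it receives, so the whole loss arises in the first step. But the best score for classifying a single time point need not be the most useful one to pass on.

Related architectures have been studied for regression. Hsu et al. (2011) showed by example that a tree of least-squares predictors can miss the best linear predictor. Kearns et al. (2025), Pal (2026) and Bateni et al. (2026) proved lower bounds for networks of learners in terms of depth. In these results each node is prescribed to minimize its own loss. In distributed signal processing the local compressions are optimized, but with knowledge of the joint distribution, see Gastpar et al. (2006). With such knowledge, one score per time point would lose nothing in our problem. We know of no earlier lower bound for this model which covers all locally chosen first steps.

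In this paper we prove such a bound (Theorem 1). Under a rank condition on $U$ it is the best possible (Theorem 2), and it yields an exact threshold for the optimality of LDA as a first step (Theorem 3). We also determine how far (1) can be improved for two-step LDA itself, without the rank condition (Theorem 4).

## 2 Procedures with a Local First Step

An observation is $X=(X_1,\dots,X_q)$ with $X_i\in\mathbb R^p$ and $p\ge2$. Other vectors in $\mathbb R^{pq}$ are split into blocks in the same way. The temporal and spatial covariance matrices $U$ and $V$ are positive definite. After centring, and multiplying each block by $V^{-1/2}$, we may assume that the class means are $\pm\alpha/2$ and that $\Sigma=U\otimes I_p$. We always take $\alpha\neq0$. We write $|\cdot|$ for the Euclidean norm and $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$.

Let $1\le k\le p-1$. A *$k$-score procedure* chooses for each $i$ a subspace

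$$W_i=W_i(\alpha_i,\omega)\subset\mathbb R^p,\qquad \dim W_i\le k .$$

Here $\omega$ is a random seed shared by all time points. It is independent of the observation to be classified, and its distribution does not depend on $\alpha$. The maps $W_i$ are measurable and may be designed with full knowledge of $\Sigma$. The first step keeps $P_iX_i$, where $P_i$ is the orthogonal projection onto $W_i$. The second step is the Bayes classifier for these scores, which is LDA with all parameters known. Two-step LDA is the case $W_i=\mathbb R\alpha_i$.

This class includes first steps learned from data. Take for $\omega$ the labels and noise vectors of a training sample. The training data at time $i$ are then a function of $\alpha_i$ and $\omega$. Our lower bounds therefore apply, at every sample size, to regularized LDA, linear support vector machines or any other linear filters trained separately at each time point. An estimated second step can only increase the error.

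Let $W=W_1\oplus\dots\oplus W_q$, with orthogonal projection $P$. The squared Mahalanobis distance of the scores is

$$\Delta_W^2=\max_{0\ne w\in W}\frac{\langle w,\alpha\rangle^2}{\|w\|_\Sigma^2}=\Delta^2-\min_{w\in W}\|\Sigma^{-1}\alpha-w\|_\Sigma^2 ,\tag{2}$$

and is zero if $W=\{0\}$. We call $r=\Delta_W^2/\Delta^2$ the *efficiency*, write $\bar r$ for its mean over $\omega$, and call $1-\bar r$ the *loss*. The function $r\mapsto\Phi(-\sqrt r\,\Delta/2)$ is decreasing and convex. So the error rate of the procedure satisfies

$$e=\mathbb E\,\Phi\big(\sqrt r\,\Phi^{-1}(e_1)\big)\ \ge\ \Phi\big(\sqrt{\bar r}\,\Phi^{-1}(e_1)\big).\tag{3}$$

For fixed $e_1\in(0,1/2)$, the *worst-case error* of a procedure is the supremum of $e$ over all $\alpha$ with LDA error $e_1$. The *minimax error* $\mathcal E_k(U)$ is the infimum of the worst-case error over all $k$-score procedures.

## 3 Optimal Scaling

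Multiplying each $X_i$ by a positive constant preserves the class of procedures and leaves two-step LDA unchanged. The relevant condition number is therefore

$$\kappa=\min\{\operatorname{cond}(DUD): D\text{ diagonal and positive definite}\}\le\kappa_0 .$$

The minimum is attained, since $\operatorname{cond}(DUD)\to\infty$ as $\operatorname{cond}(D)\to\infty$. We exclude the trivial case $\kappa=1$, in which $U$ is diagonal. From now on $U$ is scaled so that $I\preceq U\preceq\kappa I$. We put

$$\nu=\frac1{\kappa-1},\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\qquad 1-\rho^2=\frac{4\kappa}{(1+\kappa)^2}.$$

The following simple upper bound serves as a benchmark. Its first assertion is (1) with $\kappa$ in place of $\kappa_0$.

**Proposition 1.** *Two-step LDA has $r\ge1-\rho^2$ for all $\alpha$. More generally, some $k$-score procedure has loss at most $(1-\frac{k-1}p)\rho^2$ for all $\alpha$.*

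*Proof.* Let $R\subset\mathbb R^p$ be a uniformly random subspace of dimension $k-1$, and take $W_i=R+\mathbb R\alpha_i$. Put $t=2/(1+\kappa)$ and $h=\Sigma^{-1}\alpha-t\alpha$. Then $\|h\|_\Sigma=|(I-t\Sigma)\Sigma^{-1/2}\alpha|\le\rho\Delta$. The blockwise projection $\Pi$ onto $R$ commutes with $\Sigma$ and has mean $\frac{k-1}pI$. Hence $\mathbb E\|(I-\Pi)h\|_\Sigma^2=(1-\frac{k-1}p)\|h\|_\Sigma^2$. Now use $w=t\alpha+\Pi h$ in (2). ∎

Hard mean differences will be built from the optimality conditions for the scaling. Such conditions go back to Forsythe and Straus (1955) and Shapiro (1982), and the rank argument below is that of Pataki (1998). We include a proof of the form we need.

**Lemma 1.** *Suppose $I\preceq U\preceq\lambda I$ with $\lambda>1$. Then $\lambda=\kappa$ if and only if there are positive semidefinite matrices $A,B$ of trace one with*

$$UA=\lambda A,\qquad UB=B,\qquad A_{ii}=B_{ii}\ \text{ for all } i.\tag{4}$$

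*In that case they can be chosen with ranks $m,n$ such that $m(m+1)+n(n+1)\le2(q+1)$.*

*Proof.* A scaling with condition number $\kappa$ gives a diagonal $D$ with $D\preceq U\preceq\kappa D$. If (4) holds, then

$$\lambda=\operatorname{tr}UA\le\kappa\operatorname{tr}DA=\kappa\operatorname{tr}DB\le\kappa\operatorname{tr}UB=\kappa\le\lambda .$$

Suppose (4) has no solution. We may assume that $\lambda$ and $1$ are both eigenvalues of $U$, for otherwise $\kappa<\lambda$. The possible diagonals of $A$ and of $B$ form two disjoint compact convex sets. Separating them gives a diagonal $H$ with $h_1=\max x^THx<h_2=\min y^THy$, where $x$ and $y$ run over the unit eigenvectors for $\lambda$ and $1$. As $\varepsilon\downarrow0$, the extreme eigenvalues of $(I+\varepsilon H)U(I+\varepsilon H)$ are $\lambda(1+2\varepsilon h_1)+o(\varepsilon)$ and $1+2\varepsilon h_2+o(\varepsilon)$. Hence $\kappa<\lambda$.

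Finally, let $(A,B)$ be an extreme point of the compact convex set of solutions. Pairs of symmetric matrices supported on the ranges of $A$ and $B$ form a space of dimension $m(m+1)/2+n(n+1)/2$. If this exceeded $q+1$, some nonzero pair would have equal diagonals and trace zero. A small multiple of it could be added to and subtracted from $(A,B)$, a contradiction. ∎

We call $U$ *regular* (for the given $p$) if, for some optimal scaling, (4) has a solution with

$$\operatorname{rank}A+\operatorname{rank}B\le p .$$

This is our rank condition. It holds in the following cases.

- Every $U$ is regular if $4q<p^2+4p-1$. Indeed, $m+n\ge p+1$ would imply $m(m+1)+n(n+1)\ge(p+1)(p+3)/2>2(q+1)$.
- Every circulant $U$ is regular if $p\ge4$. Take $A_{ij}=\cos(\varphi(i-j))/q$, where $\varphi$ is a frequency of the largest eigenvalue, and define $B$ likewise from the smallest.
- The equicorrelated matrix $U_q=I+(\kappa-1)\mathbf 1\mathbf 1^T/q$ is regular if $q$ is even. Take $A=\mathbf 1\mathbf 1^T/q$ and $B_{ij}=(-1)^{i+j}/q$. By Lemma 1, its optimal condition number is indeed $\kappa$.

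## 4 A Lower Bound for All First Steps

The bound is the value of a game with one real parameter for each player. The procedure keeps a share $a$ of the local signal direction $\alpha_i$, which leaves a share

$$\theta_a=\frac{k-a}{p-1}$$

for each of the other $p-1$ directions. Its opponent places a share $s$ of the signal where the noise is strongest, and the rest where it is weakest. For $a,\theta,s\in[0,1]$ define

$$F(a,\theta,s)=\frac{\min_{c\in\mathbb R}\big[a(1-c\sqrt s)^2+\theta c^2(1-s)+\nu c^2\big]}{1-s+s/\kappa}
=\frac{(1+\nu)\,a\,\big(\nu+\theta(1-s)\big)}{(1+\nu-s)\big(\nu+as+\theta(1-s)\big)} .\tag{5}$$

Put $f(a,s)=F(a,\theta_a,s)$ and

$$\eta=\eta_{k,p}(\kappa)=\max_{k/p\le a\le1}\ \min_{0\le s\le1}f(a,s).$$

**Lemma 2.** *There are $a^*\in(k/p,1]$ and $s^*\in[0,1]$ such that $f(a,s^*)\le\eta\le f(a^*,s)$ for all $a,s\in[0,1]$.*

*Proof.* By the first expression in (5), $f$ is a minimum of affine functions of $a$, and so is concave in $a\in[0,1]$. For $a\ge k/p$ we have $a\ge\theta_a$. Then the second expression has a positive affine numerator and a positive concave denominator in $s$, so $f$ is quasiconvex in $s$. By the minimax theorem of Sion (1958), a continuous function with these two properties has a saddle point $(a^*,s^*)$ on $[k/p,1]\times[0,1]$.

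Suppose $a^*=k/p$. Then $\theta_{a^*}=a^*<1$, and $f(a^*,s)$ is a positive multiple of $(\nu+a^*(1-s))/(\nu+1-s)$. This increases strictly in $s$, so $s^*=0$. But $f(a,0)=a$ is not maximal at $a=k/p$. Hence $a^*>k/p$, and by concavity $a^*$ maximizes $f(\cdot,s^*)$ on the whole of $[0,1]$. ∎

**Theorem 1.** *Consider any $k$-score procedure, $1\le k\le p-1$.*

*(a) For every $U$ there is a mean difference $\alpha$ for which, with $\theta=k/p$,*

$$1-\bar r\ \ge\ (1-\theta)\left(\frac{\kappa-1}{\kappa+\sqrt{1+\theta(\kappa-1)}}\right)^2\ \ge\ \Big(1-\frac kp\Big)^2\rho^2 .\tag{6}$$

*(b) If $U$ is regular, then for every $e_1\in(0,1/2)$ there is an $\alpha$ with LDA error $e_1$ and $\bar r\le\eta_{k,p}(\kappa)$. Consequently*

$$\mathcal E_k(U)\ \ge\ \Phi\Big(\sqrt{\eta_{k,p}(\kappa)}\ \Phi^{-1}(e_1)\Big).\tag{7}$$

*Proof.* We first bound $\Delta_W^2$ by an expression in which the time points no longer interact. Let $\Sigma x=\kappa x$ and $c\in\mathbb R$. The matrix $N=\Sigma-I$ is positive semidefinite, and $x=\nu Nx$. For $w\in W$, the Cauchy–Schwarz inequality gives

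$$\langle w,\alpha\rangle^2=\big(\langle w,P(\alpha-cx)\rangle+c\nu\langle w,Nx\rangle\big)^2\le\big(|w|^2+\langle w,Nw\rangle\big)\big(|P(\alpha-cx)|^2+\nu c^2|x|^2\big).$$

The first factor on the right is $\|w\|_\Sigma^2$. Therefore

$$\Delta_W^2\le|P(\alpha-cx)|^2+\nu c^2|x|^2 .\tag{8}$$

Next we draw $\alpha$ at random. In each case below we construct random vectors $x,y$, independent of $\omega$, with $\Sigma x=\kappa x$, $\Sigma y=y$ and $\mathbb E|x|^2=\mathbb E|y|^2=1$. For $s\in[0,1]$ set

$$\alpha=\sqrt s\,x+\sqrt{1-s}\,y,\qquad\beta=\sqrt{1-s}\,x-\sqrt s\,y .$$

Then $\Delta^2=s|x|^2/\kappa+(1-s)|y|^2$ and $\alpha-cx=(1-c\sqrt s)\alpha-c\sqrt{1-s}\,\beta$. Both constructions will have $\mathbb E(\beta_i\mid\alpha_i,\omega)=0$. Since $P_i$ depends only on $\alpha_i$ and $\omega$, the mixed term in (8) has mean zero, and

$$\mathbb E\Delta_W^2\le(1-c\sqrt s)^2\,\mathbb E|P\alpha|^2+c^2(1-s)\,\mathbb E|P\beta|^2+\nu c^2 .\tag{9}$$

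For (a), take $A,B$ from (4). Let $x$ and $y$ be independent centred normal vectors with covariance matrices $A\otimes I_p/p$ and $B\otimes I_p/p$. They lie in the required eigenspaces. Since $A_{ii}=B_{ii}$, the blocks $\alpha_i$ and $\beta_i$ are independent, each with covariance $A_{ii}I_p/p$. Thus $\mathbb E|P\alpha|^2\le1$ and $\mathbb E|P\beta|^2\le k/p=\theta$. Minimizing (9) over $c$ gives $\mathbb E\Delta_W^2\le F(1,\theta,s)\,\mathbb E\Delta^2$. So some $\alpha\ne0$ has $\bar r\le F(1,\theta,s)$.

With $\tau=s/(1-s)$, formula (5) can be written as

$$1-F(1,\theta,s)=\frac{1-\theta}{(1+\nu+\nu\tau)\big(1+\nu+(\nu+\theta)/\tau\big)} .$$

For $\tau=\sqrt{(\nu+\theta)/\nu}$ the denominator equals $\big(1+\nu+\sqrt{\nu(\nu+\theta)}\big)^2$. This is the first inequality in (6). The second follows from $\kappa+\sqrt{1+\theta(\kappa-1)}\le(\kappa+1)(1+\theta/2)$ and $(1+\theta/2)^{-2}\ge1-\theta$.

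For (b), regularity allows us to write $A_{ij}=\langle\xi_i,\xi_j\rangle$ and $B_{ij}=\langle\zeta_i,\zeta_j\rangle$, where the $\xi_i$ and the $\zeta_i$ lie in two orthogonal subspaces of $\mathbb R^p$. Let $Q$ be uniformly distributed on the orthogonal group $O(p)$, and put $x_i=Q\xi_i$, $y_i=Q\zeta_i$. By (4), $x$ and $y$ are unit eigenvectors as required. In particular $\Delta^2=1-s+s/\kappa$ is not random.

The blocks $\alpha_i$ and $\beta_i$ are orthogonal and of equal length. Given $\alpha_i\neq 0$ and $\omega$, the vector $\beta_i$ is uniform on the sphere of radius $|\alpha_i|$ in $\alpha_i^\perp$. So it has mean zero, and

$$\mathbb E\big(|P_i\beta_i|^2\mid\alpha_i,\omega\big)=\frac{|\alpha_i|^2\operatorname{tr}P_i-|P_i\alpha_i|^2}{p-1}.$$

This holds trivially when $\alpha_i=0$. Put $a=\mathbb E|P\alpha|^2\in[0,1]$. Summing over $i$ gives $\mathbb E|P\beta|^2\le\theta_a$. For $s=s^*$, inequality (9) and Lemma 2 yield $\mathbb E\,r\le f(a,s^*)\le\eta$. Hence some value of $Q$ gives $\bar r\le\eta$.

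The same argument applies when $x$ and $y$ are multiplied by a common positive constant, so $\Delta$ can be given any prescribed value. Finally, (7) follows from (3). ∎

By Proposition 1 and (6), the smallest worst-case loss with $k$ scores lies between $(1-\frac kp)^2\rho^2$ and $(1-\frac{k-1}p)\rho^2$, for every $U$ and $q$. Reducing the loss of two-step LDA by a constant factor thus requires a number of scores proportional to the number of channels.

## 5 Sharpness and the Optimality Threshold

We now show that (7) cannot be improved for any values of the parameters. The procedure which attains it may discard the signal at some time points. The scores kept there carry no class information on their own, but they let the second step cancel noise at other times. Features of this kind are known as suppressor variables, see Haufe et al. (2014).

**Theorem 2.** *Fix $1\le k\le p-1$, $\kappa>1$ and $e_1\in(0,1/2)$. For the equicorrelated matrices $U_q$, as $q\to\infty$ through even numbers,*

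$$\mathcal E_k(U_q)\ \to\ \Phi\Big(\sqrt{\eta_{k,p}(\kappa)}\ \Phi^{-1}(e_1)\Big).$$

*Proof.* Since $U_q$ is regular, (7) gives the lower bound. For the upper bound, let $a=a^*$ and $\theta=\theta_a\le a$. Put $u_i=\alpha_i/|\alpha_i|$, or a fixed unit vector if $\alpha_i=0$. Call $i$ *heavy* if $|\alpha_i|>q^{-1/4}$, and take $W_i=\mathbb Ru_i$ in that case. At all other time points choose independently as follows.

- With probability $a$, let $W_i$ be spanned by $u_i$ and a uniformly random $(k-1)$-dimensional subspace of $u_i^\perp$.
- With probability $1-a$, let $W_i$ be a uniformly random $k$-dimensional subspace of $u_i^\perp$.

At these time points $\mathbb EP_i=T_i$, where $T_i=\theta I+(a-\theta)u_iu_i^T$.

Fix $\alpha$ with LDA error $e_1$. Then $|\alpha|^2\le\kappa\Delta^2$. All constants below depend only on $p$, $\kappa$ and $e_1$. We have $\Sigma=I+\nu^{-1}J$, where $J$ is the orthogonal projection onto the constant sequences $x=q^{-1/2}(v,\dots,v)$, $v\in\mathbb R^p$. The ridge regression identity $b^T(I+\nu^{-1}CC^T)^{-1}b=\min_x(|b-Cx|^2+\nu|x|^2)$, with $b=P\alpha$ and $C=PJ$, gives

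$$\Delta_W^2=\min_{x=Jx}\big(|P(\alpha-x)|^2+\nu|x|^2\big).\tag{10}$$

Comparison with $x=0$ shows that the minimum is attained in the ball $|v|^2\le\kappa\Delta^2/\nu$. Now

$$|P(\alpha-x)|^2=\sum_i|P_i\alpha_i|^2-2\Big\langle v,\,q^{-1/2}\sum_iP_i\alpha_i\Big\rangle+\Big\langle v,\,q^{-1}\sum_iP_iv\Big\rangle$$

is a quadratic polynomial in $v$ whose three coefficients are sums of independent terms. The heavy terms are not random. So the variances of the coefficients, summed over their entries, are at most $q^{-1/2}|\alpha|^2$, $|\alpha|^2/q$ and $k/q$. Hence the largest deviation of the polynomial from its mean on the ball has expectation $O(q^{-1/4})$.

To bound the mean, put $z=\alpha-x$. At a heavy time point, the component of $z_i$ orthogonal to $u_i$ has squared length at most $|v|^2/q$. So $|P_iz_i|^2\ge\langle z_i,T_iz_i\rangle-|v|^2/q$ there. The number of heavy time points is at most $\sqrt q\,|\alpha|^2$. Uniformly on the ball we obtain

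$$\mathbb E|Pz|^2\ge\sum_i\langle z_i,T_iz_i\rangle-O(q^{-1/2})\ge\theta|z|^2+(a-\theta)\frac{\langle z,\alpha\rangle^2}{|\alpha|^2}-O(q^{-1/2}).$$

The last step uses $a\ge\theta$ and the Cauchy–Schwarz inequality for $\langle z,\alpha\rangle=\sum_i|\alpha_i|\langle z_i,u_i\rangle$.

Write $J\alpha=\sqrt s\,|\alpha|\,x_0$ with a constant sequence $x_0$ of norm one. Then $\Delta^2=(1-s+s/\kappa)|\alpha|^2$. A constant sequence orthogonal to $x_0$ is also orthogonal to $\alpha$. Adding it to $x$ can only increase

$$\theta|z|^2+(a-\theta)\frac{\langle z,\alpha\rangle^2}{|\alpha|^2}+\nu|x|^2 .$$

So this expression is minimal for some $x=c|\alpha|x_0$, where it equals

$$|\alpha|^2\big[a(1-c\sqrt s)^2+\theta c^2(1-s)+\nu c^2\big]\ \ge\ f(a^*,s)\,\Delta^2\ \ge\ \eta\,\Delta^2 .$$

With (10) we conclude that $\mathbb E\max(\eta-r,0)=O(q^{-1/4})$, uniformly in $\alpha$. Since $\Phi(\sqrt r\,\Phi^{-1}(e_1))$ is continuous and decreasing in $r\in[0,1]$, the upper bound follows. ∎

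For one score per time point we can now decide when LDA is the right first step.

**Theorem 3.** *Fix $p\ge2$, $\kappa>1$ and $e_1\in(0,1/2)$. For every regular $U$ with optimal condition number $\kappa$, the worst-case error of two-step LDA equals*

$$\Phi\Big(\frac{2\sqrt\kappa}{1+\kappa}\,\Phi^{-1}(e_1)\Big).\tag{11}$$

*If $\kappa\le1+2\sqrt{p-1}$, then $\mathcal E_1(U)$ equals (11) for every such $U$, so two-step LDA is minimax. If $\kappa>1+2\sqrt{p-1}$, then $\mathcal E_1(U_q)$ is strictly smaller than (11) for all sufficiently large even $q$.*

*Proof.* For $k=1$ we have

$$f(1,s)=\frac{\nu(1+\nu)}{(1+\nu-s)(\nu+s)} .$$

This has its unique minimum at $s=1/2$, with value $1-\rho^2$. In particular $\eta\ge1-\rho^2$. In the proof of Theorem 1(b), two-step LDA has $a=1$. Taking $s=1/2$ there gives an $\alpha$ with $r\le1-\rho^2$. Together with Proposition 1 this proves (11).

We claim that $\eta=1-\rho^2$ if and only if $f(\cdot,1/2)$ is maximal on $[0,1]$ at $a=1$. If it is maximal there, then $\eta\le f(1,1/2)$ by the definition of $\eta$. Conversely, let $\eta=1-\rho^2$. Then $f(1,s^*)\le\eta$ forces $s^*=1/2$, and Lemma 2 gives $f(a,1/2)\le f(1,1/2)$ for all $a$.

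By (5), $1/f(a,1/2)$ is a positive multiple of the convex function

$$\frac1a+\frac1{2\nu+(1-a)/(p-1)} .$$

This function is minimal on $(0,1]$ at $a=1$ exactly when its derivative there, $-1+1/(4\nu^2(p-1))$, is at most zero. That is the condition $\kappa\le1+2\sqrt{p-1}$. The two assertions now follow from (7) and Theorem 2. ∎

The gain above the threshold can be substantial. For $p=32$ and $\kappa=100$, two-step LDA has worst-case efficiency $400/10201<0.040$, whereas $\min_sf(1/5,s)>0.071$. On long equicorrelated series, discarding the LDA score with probability $4/5$, as in the proof of Theorem 2, raises the worst-case efficiency by more than three quarters.

## 6 Two-Step LDA without the Rank Condition

When $q$ is large compared with $p^2$, there may be too few channels to realize the worst case in (11). We show that this changes the efficiency of two-step LDA by at most a factor $1+O(1/p)$. Define

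$$\kappa_p=\max\Big\{\frac{\|x\|_\Sigma^2}{\|y\|_\Sigma^2}:\ y\ne0,\ |x_i|=|y_i|\text{ for all }i\Big\},\qquad \gamma_p=\frac{(\mathbb E|g|)^2}{p}=1-\frac1{2p}+O(p^{-2}),$$

where $g$ is standard normal in $\mathbb R^p$. The constant $\gamma_p$ is known from the little Grothendieck inequality with rank constraint, see Briët et al. (2010). Our example combines two copies of the classical extremal configuration for that inequality. The averaging step is the Gaussian form of an argument which Tselishchev (2025) used to rescale unconditional frames.

**Theorem 4.** *For every positive definite $U$, the smallest efficiency of two-step LDA over all $\alpha$ is $r_{\min}=4\kappa_p/(1+\kappa_p)^2$. It satisfies*

$$\frac{4\kappa}{(1+\kappa)^2}\le r_{\min}\le\frac1{\gamma_p^2}\cdot\frac{4\kappa}{(1+\kappa)^2}.\tag{12}$$

*For each $p$, the factor $\gamma_p^{-2}$ is the smallest one which is valid for all $q$ and $U$.*

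*Proof.* Put $\rho_p=(\kappa_p-1)/(\kappa_p+1)$ and $W=\bigoplus_i\mathbb R\alpha_i$. For $u\in W$ and $v\in W^\perp$, the vectors $u+v$ and $u-v$ have equal block lengths. Normalizing to $\|u\|_\Sigma=\|v\|_\Sigma=1$ and applying the definition of $\kappa_p$, we get in general

$$|\langle u,\Sigma v\rangle|\le\rho_p\|u\|_\Sigma\|v\|_\Sigma .$$

Decompose $\Sigma^{-1}\alpha=u+v$ in this way. Since $\alpha\in W$, we have $\langle u,\alpha\rangle=\Delta^2$ and $\|v\|_\Sigma^2=-\langle u,\Sigma v\rangle$. Hence $\Delta^2=\|u\|_\Sigma^2-\|v\|_\Sigma^2\ge(1-\rho_p^2)\|u\|_\Sigma^2$. Taking $w=u$ in (2) gives $r\ge1-\rho_p^2$.

For the converse we may assume $\kappa_p>1$. The norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\Sigma^{-1}}$ are dual. Maximizing over the directions of the $x_i$ therefore gives

$$\sqrt{\kappa_p}=\max_{y,z\neq 0}\frac{\sum_i|z_i||y_i|}{\|z\|_{\Sigma^{-1}}\|y\|_\Sigma}.\tag{13}$$

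So $\kappa_p$ is the same for $\Sigma$ and $\Sigma^{-1}$. Choose $x,y$ with equal block lengths, $\|x\|^2_{\Sigma^{-1}}=\kappa_p$ and $\|y\|^2_{\Sigma^{-1}}=1$. For $\alpha=x+y$, the vector $\beta=x-y$ lies in $W^\perp$. By (2), $\Delta_W\le\|\alpha-c\beta\|_{\Sigma^{-1}}$ for all $c$. We have

$$\langle\alpha,\Sigma^{-1}\beta\rangle=\kappa_p-1,\qquad \|\alpha\|_{\Sigma^{-1}}\|\beta\|_{\Sigma^{-1}}\le\tfrac12\big(\|\alpha\|^2_{\Sigma^{-1}}+\|\beta\|^2_{\Sigma^{-1}}\big)=\kappa_p+1 .$$

The best $c$ thus gives $r\le1-\rho_p^2$. This proves the formula for $r_{\min}$.

Clearly $\kappa_p\le\kappa$. Let $x,y$ be the independent normal vectors from the proof of Theorem 1(a), and insert $z=x$ in (13). Then

$$\gamma_p=\mathbb E\sum_i|x_i||y_i|\le\sqrt{\kappa_p/\kappa}\ \mathbb E|x||y|\le\sqrt{\kappa_p/\kappa}.$$

So $\gamma_p^2\kappa\le\kappa_p\le\kappa$. Since $r_{\min}=4/(\kappa_p+2+1/\kappa_p)$, this gives (12).

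It remains to construct examples. Let $T:\mathbb R^n\to\mathbb R^p$ be linear and let $g'$ be standard normal in $\mathbb R^n$. The mean $\mathbb E|Tg'|$ is a concave symmetric function of the $p$ eigenvalues of $TT^T$. For given trace it is largest when they are equal, so $(\mathbb E|Tg'|)^2\le\gamma_p\mathbb E|Tg'|^2$. Since $|g'|$ and $u=g'/|g'|$ are independent, we get $(\mathbb E|Tu|)^2\le(\gamma_p/\gamma_n)\mathbb E|Tu|^2$.

Given $\varepsilon>0$, take $n$ large and approximate the uniform distribution on the sphere by that on a finite set $S=-S$ of unit vectors. By compactness of the set of $T$ with norm one, we can achieve

$$\big(\operatorname{mean}_{u\in S}|Tu|\big)^2\le(\gamma_p+\varepsilon)\operatorname{mean}_{u\in S}|Tu|^2\quad\text{for all }T.\tag{14}$$

Index the time points by $(u,v)\in S\times S$. Let $L_1\subset\mathbb R^q$ consist of the linear functions of $u$, and $L_2$ of the linear functions of $v$. These spaces are orthogonal because $S=-S$. For $M>1$, let $U$ have eigenvalue $M^2$ on $L_1$, eigenvalue $1$ on $L_2$, and eigenvalue $M$ on the rest. The matrices with entries $\langle u,u'\rangle/q$ and $\langle v,v'\rangle/q$ satisfy (4), so $\kappa=M^2$.

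In (13), normalize to $M\|z\|_{\Sigma^{-1}}=\|y\|_\Sigma=1$. Then $|z|,|y|\le1$. Moreover, $z$ and $y$ are within distance $M^{-1/2}$ of their projections $z'$ onto $L_1\otimes\mathbb R^p$ and $y'$ onto $L_2\otimes\mathbb R^p$. The sum $\sum_i|z_i'||y_i'|$ factors over $u$ and $v$, and by (14) it is at most $(\gamma_p+\varepsilon)|z'||y'|$. Therefore

$$\sqrt{\kappa_p/\kappa}\le\gamma_p+\varepsilon+2M^{-1/2}.$$

As $M\to\infty$ and $\varepsilon\to0$, the ratio of $r_{\min}$ to $4\kappa/(1+\kappa)^2$ tends to $\gamma_p^{-2}$. ∎

## 7 Consequences for EEG Data

The recordings of Huy et al. (2014) have $p=32$ electrodes and at most 40 time points. We evaluate our bounds for these dimensions. Like (1), they refer to a positive definite model, and not to the singular matrices which result from centring the data.

For $p=32$, every $U$ with $q\le287$ is regular. So (11) is the exact worst-case error of two-step LDA, and no sharper bound in terms of $\Sigma$ and $e_1$ exists. The only possible improvement of (1) is to replace $\kappa_0$ by $\kappa$, which can be computed by semidefinite programming. Jambulapati et al. (2020) showed that always $\kappa\ge\sqrt{\kappa_0}$, and that this order can be attained as $q$ grows. For longer recordings, (12) determines the worst-case efficiency up to the factor $\gamma_{32}^{-2}\approx1.032$.

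For $q\le287$, LDA is a minimax first step with one score whenever $\kappa\le1+2\sqrt{31}\approx12.1$. For all $q$ and $\kappa$, every one-score procedure has worst-case loss above $0.93\rho^2$. Bringing the worst-case loss down to $\rho^2/2$ requires at least 10 scores per time point, and 17 are enough.

## 8 Conclusion

In the separable normal model, the worst-case loss of two-step LDA is mostly the price of choosing few linear scores locally, whatever method is used to choose them. For regular temporal covariance matrices we found the best lower bound in terms of the condition number and the numbers of channels and scores. With one score, LDA is a minimax first step up to $\kappa=1+2\sqrt{p-1}$, and this guarantee fails beyond that value. The better procedure is randomized and needs many time points. We do not know whether a deterministic first step can achieve the same gain.
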